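\documentclass[aps,prx,reprint]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Elementary proofs of two convergence criteria for time-delayed opinion dynamics on signed networks}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Opinions in a social network are shaped by trust, by mistrust, and by information that arrives late. For discrete-time signed averaging in which the opinions of others are received with a delay, Yao and Li gave two convergence criteria that do not depend on that delay. Opinions converge if every closed strongly connected component has a positive self-loop, and they converge to zero on large random networks with both signs and no self-loops. In this paper, we prove each criterion in a few lines. The first follows from one convex combination, without decomposing the network or using Perron--Frobenius theory. The second follows from the cancellation of two walks of length two, without random matrix theory, and holds for all delays at once outside an event of exponentially small probability. As a supplement, we treat the continuous-time model on the same random networks with fixed parameters. With probability tending to one, small delays accelerate its convergence, and we determine the limit of its critical delay.
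\end{abstract}

\maketitle

\section{Introduction}
Opinion dynamics asks what a population comes to believe when its members keep revising their views in response to one another. In the DeGroot model, each individual moves to a weighted average of the opinions it hears \cite{DeGroot}. The Altafini model allows negative weights, which represent mistrust, and links the outcome to the structural balance of the network \cite{Altafini}. Its discrete-time form is well understood when every individual gives positive weight to its own opinion \cite{Liu}.

Communication takes time, and delayed averaging has its own extensive literature \cite{Olfati,RAI}. Building on their delay-free study \cite{YaoLi24}, Yao and Li \cite{YaoLi} considered signed networks with delays and with few or no self-loops. Their leading result, which we call the main theorem, concerns discrete time and has two parts. One self-loop in each closed strongly connected component guarantees convergence \cite[Theorem 1]{YaoLi}. On large random networks containing both trust and mistrust, opinions converge to zero without any self-loop \cite[Theorem 2]{YaoLi}.

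Earlier arguments for the first part proceed by classification or by reduction. The proof in \cite{YaoLi} transfers components and balance to an augmented network, puts its matrix in block triangular form, and treats three kinds of blocks by a boundary form of Ger\v{s}gorin's theorem, the theory of primitive matrices, and the stability of signed Laplacians. Without delays, Li, Chen, Wang, and Zhang \cite{LCWZ} sort aperiodic closed components into three balance classes, use the limit theorem for Markov chains, and analyze the remaining blocks separately. Abramov's treatment of irreducible aperiodic matrices uses the same limit theorem \cite{Abramov}. One can also remove the signs by doubling the state \cite{Hendrickx}, after which a convergence theorem for unsigned networks is still needed.

For the second part, the only earlier argument we know is that of \cite{YaoLi}. It replaces the random row sums by their means and estimates the spectrum from the circular law \cite{TaoVu}, the elliptic law, and a low-rank perturbation formula. These are deep tools. Moreover, a limiting eigenvalue distribution does not by itself exclude a few outlying eigenvalues, so a further argument is needed to bound the spectral radius in this way.

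This leads to the following questions:
\\
(I). Can the self-loop criterion be proved without classifying components and without the theory of nonnegative matrices?
\\
(II). Can convergence on random signed networks be proved without locating any eigenvalue?
\\
(III). Can the effect of delay on the convergence rate of these networks also be found by elementary means?

We answer all three affirmatively. Our contributions are the following.
\begin{itemize}
\item We prove the self-loop criterion in full, by one argument with no case distinction. Its only outside ingredient is the Jordan form (see Theorem \ref{t1} and Corollary \ref{c1}).
\item We prove the random criterion for both network models of \cite{YaoLi} at once, from independence and the triangle inequality. The failure probability is bounded explicitly, and the dependence of the rate on the delay follows immediately (see Theorems \ref{t2} and \ref{t3}).
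\item For the continuous-time system on these random networks, with fixed parameters and population tending to infinity, we find the limit in probability of the critical delay and show that small delays accelerate convergence with probability tending to one (see Theorems \ref{t4} and \ref{t5}).
\end{itemize}

The two devices behind the main proof are not new. Following a largest coordinate of an eigenvector along the edges of a graph is classical; see Taussky \cite{Taussky} and the related equality case of Wielandt \cite{Wielandt}. Cancellation between equally long walks of opposite signs is used in \cite[Lemma 1]{LCWZ}. The simplification comes from applying the first device directly to the delayed equation on the whole network, and from observing that in the random networks the second already works in every row at length two.

Section \ref{s2} describes the models. Section \ref{s3} contains the results, and the whole proof of the main theorem is in Subsection \ref{s3a}. Section \ref{s4} evaluates the results for the parameters of \cite{YaoLi}, and Section \ref{s5} concludes. Table \ref{tab} collects the notation.

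\begin{table}[ht]
\caption{Notation.}\label{tab}
\begin{tabular}{p{2.1cm}p{5.6cm}}
\hline
Symbol & Meaning\\
\hline
$[n]$ & $\{1,\dots,n\}$\\
$I$, $\mathbf 1$ & identity matrix, all-ones vector\\
$\rho(M)$ & largest modulus of an eigenvalue of $M$\\
$\|M\|_\infty$ & $\max_i\sum_j|m_{ij}|$\\
$\|M\|_2$, $\|M\|_F$ & spectral norm, Frobenius norm\\
$\mathbb P$, $\mathbb E$ & probability, expectation\\
\hline
\end{tabular}
\end{table}

\section{Preliminaries and model formulation}\label{s2}
\subsection{Signed networks}
The influence weights form a real $n\times n$ matrix $W=[w_{ij}]$ with
\begin{equation}\label{norm}
w_{ii}\ge0,\qquad \sum_{j=1}^n|w_{ij}|=1\qquad(i\in[n]).
\end{equation}
The network $\mathcal G(W)$ has an edge from $j$ to $i$ when $w_{ij}\ne0$, and a self-loop at $i$ when $w_{ii}>0$. A strongly connected component is closed (a CSCC) if no edge enters it from outside. The components form an acyclic graph, so every node lies in a CSCC or can be reached from one. The network is structurally balanced if there is $\epsilon\in\{\pm1\}^n$ with $\sgn(w_{ij})=\epsilon_i\epsilon_j$ on every edge.

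\subsection{Opinion dynamics on signed networks}
\subsubsection{Discrete-time opinion dynamics}
Fix an integer delay $\tau_d\ge0$, and put $\tau_{ii}=0$ and $\tau_{ij}=\tau_d$ for $i\ne j$. The opinions $X(k)=[x_1(k),\dots,x_n(k)]^\top$ obey
\begin{equation}\label{sys}
x_i(k+1)=\sum_{j=1}^n w_{ij}\,x_j(k-\tau_{ij}),\qquad k\ge0.
\end{equation}
The initial history $X(-\tau_d),\dots,X(0)$ is arbitrary. This includes the constant history used in \cite{YaoLi}.

Stack $X(k),\dots,X(k-\tau_d)$ into one vector $Y(k)$. Then $Y(k+1)=AY(k)$ for a fixed matrix $A$. Each entry of $Y(k+1)$ is a copy or a signed average of entries of $Y(k)$, so $\|A\|_\infty\le1$.

\begin{definition}
System \eqref{sys} converges if $X(k)$ has a limit for every initial history. A limit is a bipartite consensus if its entries have the same nonzero modulus.
\end{definition}

\subsubsection{Continuous-time opinion dynamics}
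With a real delay $\tau_c\ge0$, the continuous-time model is
\begin{equation}\label{csys}
\dot X(t)=-LX(t-\tau_c),\qquad L=I-W.
\end{equation}
It appears only in Subsections \ref{s3c} and \ref{s3d} and in Example \ref{e3}.

\section{Main results}\label{s3}
We first prove the two parts of the main theorem. We then turn to convergence rates and to continuous time.

\subsection{Convergence of the discrete-time opinion dynamics}\label{s3a}
\begin{theorem}\label{t1}
Let $W$ satisfy \eqref{norm}, and suppose that every \textup{CSCC} of $\mathcal G(W)$ contains a self-loop. Then system \eqref{sys} converges for every delay $\tau_d$.
\end{theorem}
\begin{proof}
The powers of $A$ are bounded. Hence its eigenvalues have modulus at most one, and those of modulus one have Jordan blocks of size one. So $A^k$ converges provided that any eigenvalue $\lambda$ with $|\lambda|=1$ equals $1$.

An eigenvector for such a $\lambda$, taken as $Y(0)$, gives a complex solution $X(k)=\lambda^kv$, $k\ge-\tau_d$, with $v\neq0$. Scale it so that $\max_i|v_i|=1$. At $k=0$, Eq.~\eqref{sys} reads
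\begin{equation}\label{conv}
\lambda v_i=\sum_{j=1}^n|w_{ij}|\cdot\sgn(w_{ij})\lambda^{-\tau_{ij}}v_j .
\end{equation}
This is a convex combination of points of the closed unit disk. It can lie on the unit circle only if all points of positive weight coincide. Thus, whenever $|v_i|=1$ and $w_{ij}\ne0$,
\begin{equation}\label{edge}
\lambda v_i=\sgn(w_{ij})\lambda^{-\tau_{ij}}v_j .
\end{equation}
In particular, the property $|v_i|=1$ passes backward along edges. By hypothesis it reaches a node $l$ with a self-loop. Taking $i=j=l$ in \eqref{edge} gives $\lambda v_l=v_l$, so $\lambda=1$.
\end{proof}

Structural balance was not needed for convergence. It only determines the limit, and the same identity shows how.

\begin{corollary}\label{c1}
Let $\mathcal G(W)$ be strongly connected with at least one self-loop. If it is structurally unbalanced, every solution of \eqref{sys} tends to zero. If it is structurally balanced, the limit is a bipartite consensus for all initial histories outside a proper linear subspace.
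\end{corollary}
\begin{proof}
A limit $v$ is real and satisfies \eqref{conv} with $\lambda=1$. If $v\ne0$, scale it as before. Strong connectivity and \eqref{edge} give $v\in\{\pm1\}^n$ and $\sgn(w_{ij})=v_iv_j$ on every edge. So a nonzero limit is a bipartite consensus and forces balance. Conversely, a balanced network has the constant solution $X(k)=\epsilon$. The linear map from histories to limits is then nonzero, even on constant histories.
\end{proof}

When there are no self-loops, \eqref{sys} becomes
\begin{equation}\label{free}
X(k+\tau_d+1)=WX(k),\qquad k\ge-\tau_d .
\end{equation}
If in addition $\|W^2\|_\infty<1$, every solution tends to zero exponentially, whatever the delay. The next example shows how mixed signs produce this inequality.

\begin{example}\label{e1}
The following matrix is studied by simulation in \cite[Example 2]{YaoLi}:
\[
W=\begin{bmatrix}
0&0.3&0&0&-0.7\\
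-0.5&0&0&0.5&0\\
-0.5&-0.3&0&0.2&0\\
0&-0.5&0&0&-0.5\\
-0.5&0&0&-0.5&0
\end{bmatrix}.
\]
Terms of opposite signs meet in every row of $W^2$. For instance, $(W^2)_{11}=-0.15+0.35$. The absolute row sums of $W^2$ are $0.7$, $0.5$, $0.8$, $0.5$, and $0.7$, so opinions tend to zero for every delay.
\end{example}

We now recall the random networks of \cite{YaoLi}. Let $0<P\le1$, and let $Z$ have mean zero and variance $0<\sigma^2<\infty$. A matrix $S=[s_{ij}]$ with zero diagonal is drawn in one of two ways.

\noindent\textbf{Case 1 (Random mixed interactions).} The off-diagonal entries are independent. Each is a copy of $Z$ with probability $P$ and is zero otherwise.

\noindent\textbf{Case 2 (Complex mixed interactions).} Each pair $\{i,j\}$, independently of the others, interacts with probability $P$; otherwise $s_{ij}=s_{ji}=0$. An interacting pair receives the signs $(+/+)$, $(-/-)$, $(+/-)$, $(+/0)$, or $(-/0)$ with probabilities $P_{+/+},\dots,P_{-/0}$, both orientations being equally likely. The entries $s_{ij}$ and $s_{ji}$ are these signs times independent copies of $|Z|$. As in \cite{YaoLi}, both signs are assumed possible: $P_{+/+}+P_{+/0}<1$ and $P_{-/-}+P_{-/0}<1$.

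In both cases, put $d_i=\sum_j|s_{ij}|$ and $w_{ij}=s_{ij}/d_i$. A zero row is left as zero; none occurs on the events considered below. Entries belonging to different unordered pairs are independent, and every off-diagonal entry has the law of one variable $s$ with
\[
p_+:=\mathbb P(s>0)>0,\qquad p_-:=\mathbb P(s<0)>0 .
\]
The next proof uses nothing else about the two cases.

\begin{theorem}\label{t2}
In Case 1 or Case 2, let $n\ge3$. With probability at least
\begin{equation}\label{prob}
1-2n(1-2p_+p_-)^{n-2},
\end{equation}
system \eqref{sys} converges to zero exponentially for every delay and every initial history.
\end{theorem}
\begin{proof}
For each row $i$, fix one column $j\ne i$. The $n-2$ products $s_{il}s_{lj}$ with $l\ne i,j$ involve distinct pairs, so they are independent. Each is negative with probability $2p_+p_-$ and positive with probability $p_+^2+p_-^2\ge2p_+p_-$. By a union bound over the two signs and the $n$ rows, with probability at least \eqref{prob} both signs occur among these products for every $i$.

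Normalization preserves signs. So on this event the triangle inequality is strict for the chosen entry of each row of $W^2$, and
\[
\sum_{m}\Bigl|\sum_l w_{il}w_{lm}\Bigr|<\sum_l|w_{il}|\sum_m|w_{lm}|=1 .
\]
Thus $\|W^2\|_\infty<1$. By \eqref{free}, $X(k+2\tau_d+2)=W^2X(k)$, and the claim follows.
\end{proof}

This completes the proof of the main theorem.

\begin{remark}
Theorem 2 of \cite{YaoLi} is asserted for large $n$, and \eqref{prob} gives this a precise meaning. For fixed parameters the failure probabilities are summable, so almost surely the conclusion holds for all sufficiently large $n$. An exceptional event cannot be avoided: in Case 1, all off-diagonal weights are positive with positive probability, and then $X(k)=\mathbf 1$ is a solution.
\end{remark}

\begin{remark}
Both proofs give more than was stated. That of Theorem \ref{t1} applies unchanged to edge-dependent delays $\tau_{ij}\in\{0,\dots,\tau_d\}$ with $\tau_{ii}=0$. That of Theorem \ref{t2} uses no moment of $s$, and it allows $p_\pm$ to depend on $n$.
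\end{remark}

\subsection{Convergence rate of the discrete-time opinion dynamics}
\begin{definition}
Following \cite{YaoLi}, the rate of system \eqref{sys} is $R_d(\tau_d)=-\log\rho(A)$.
\end{definition}

\begin{theorem}\label{t3}
In Case 1 or Case 2 with $n\ge3$, with probability at least \eqref{prob},
\[
R_d(\tau_d)=\frac{-\log\rho(W)}{\tau_d+1}>0\qquad\text{for all }\tau_d .
\]
The rate then decreases strictly with the delay, unless $W$ is nilpotent, in which case it is infinite for every delay.
\end{theorem}
\begin{proof}
By \eqref{free}, $A^{\tau_d+1}$ is block diagonal with every block equal to $W$. Hence $\rho(A)^{\tau_d+1}=\rho(W)$. On the event in the proof of Theorem \ref{t2}, $\rho(W)^2\le\|W^2\|_\infty<1$.
\end{proof}

\subsection{Convergence of the continuous-time opinion dynamics}\label{s3c}
In continuous time we do need the approximate position of the eigenvalues, but a crude norm estimate supplies it. From now on the parameters of Case 1 or Case 2 are fixed and $n\to\infty$. Put
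\[
\kappa=\mathbb E s/\mathbb E|s|\in(-1,1).
\]
Then $\kappa=0$ in Case 1, and $\kappa=(p_+-p_-)/(p_++p_-)$ in Case 2.

\begin{lemma}\label{l1}
The eigenvalues of $W$ can be numbered so that $\lambda_1\to\kappa$ and $\max_{i\ge2}|\lambda_i|\to0$ in probability.
\end{lemma}
\begin{proof}
Choose $a>0$ with $q=\mathbb P(|s|\ge a)>0$. By Chernoff's inequality and a union bound, with probability tending to one every row of $S$ has at least $qn/2$ entries of modulus at least $a$. We work on this event, where $\min_id_i\ge aqn/2$. Let $D=\mathrm{diag}\{d_1,\dots,d_n\}$, $u=D^{-1/2}\mathbf 1$, and $N=S-(\mathbb Es)\mathbf 1\mathbf 1^\top$. Then $W$ is similar to $D^{-1/2}SD^{-1/2}=H+B$, where
\[
H=(\mathbb Es)\,uu^\top,\qquad B=D^{-1/2}ND^{-1/2}.
\]

The variables $n/d_i$ have a common law, tend to $1/\mathbb E|s|$ in probability, and are bounded on our event. By bounded convergence, their average $u^\top u$ has the same limit in probability. So the symmetric matrix $H$ has $n-1$ zero eigenvalues and one more that tends to $\kappa$.

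Next, $\|N\|_2/n\to0$ in probability. The diagonal of $N$ is constant, so it suffices to treat each strictly triangular part $U$, whose entries are independent and centered. Split each $s_{ij}$ according to whether $|s_{ij}|\le K$, and center both pieces, to get $U=U_1+U_2$. The diagonal entries of $U_1U_1^\top$ are at most $4K^2n$, and the others have second moment at most $16K^4n$. Hence
\begin{align*}
\mathbb E\|U_1\|_2^4&\le\mathbb E\|U_1U_1^\top\|_F^2\le32K^4n^3,\\
\mathbb E\|U_2\|_2^2&\le\mathbb E\|U_2\|_F^2\le n^2\,\mathbb E\bigl[s^2;\,|s|>K\bigr].
\end{align*}
Letting $n\to\infty$ and then $K\to\infty$ proves the claim. It follows that $\|B\|_2\to0$ in probability.

Since $H$ is symmetric, the Bauer--Fike theorem \cite{BauerFike} puts every eigenvalue of $H+tB$, $0\le t\le1$, within $\|B\|_2$ of an eigenvalue of $H$. This settles the case $\kappa=0$. If $\kappa\ne0$, the two resulting disks are disjoint with probability tending to one. By continuity in $t$, they contain $n-1$ eigenvalues and one eigenvalue, respectively.
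\end{proof}

Each eigenvalue $\beta$ of $L$ contributes a factor $z+\beta e^{-z\tau_c}$ to the characteristic equation of \eqref{csys}.

\begin{definition}
Let $r_\beta(\tau)=-\max\{\operatorname{Re}z: z+\beta e^{-z\tau}=0\}$. The rate of system \eqref{csys} is $R_c(\tau_c)=\min_\beta r_\beta(\tau_c)$, the minimum being over the eigenvalues of $L$.
\end{definition}

We use three standard facts. First, \eqref{csys} is exponentially stable exactly when $R_c(\tau_c)>0$ \cite{Hale}. Second, $r_\beta(\tau)=-\operatorname{Re}\mathcal W_0(-\beta\tau)/\tau$ for $\tau>0$, where $\mathcal W_0$ is the principal branch of the Lambert function \cite{Shinozaki}. Third, $\operatorname{Re}\mathcal W_0(\zeta e^\zeta)=\xi$ whenever $\zeta=\xi+\mathrm i\eta$ satisfies $|\eta|<\pi$ and $\xi\ge-\eta\cot\eta$, the latter read as $\xi\ge-1$ at $\eta=0$ \cite{Corless}.

The scalar behavior in the next lemma is known from the work of Moradian and Kia \cite{Moradian}. We include a direct computation.

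\begin{lemma}\label{l2}
Let $\beta=be^{\pm\mathrm i\phi}$ with $b>0$ and $0\le\phi<\pi/4$, and put $\tau_\beta=(\pi/2-\phi)/b$. Then $r_\beta(\tau)>0$ exactly for $0\le\tau<\tau_\beta$. On $[0,\tau_\beta]$, the function $r_\beta$ is continuous, increases strictly to an interior maximum, and then decreases strictly to zero.
\end{lemma}
\begin{proof}
By conjugation we may take $\beta=be^{\mathrm i\phi}$. For $\phi<\theta<\pi$, put $y=\theta-\phi$ and $\zeta=-y(\cot\theta+\mathrm i)$. The third fact applies because $\cot\theta\le\cot y$. Solving $\zeta e^\zeta=-\beta\tau$ for $\tau$ gives
\[
\tau=\frac{y\,e^{-y\cot\theta}}{b\sin\theta},\qquad
r_\beta(\tau)=b\cos\theta\,e^{y\cot\theta},
\]
and
\[
\frac{d\log\tau}{d\theta}=\frac{(1-y\cot\theta)^2+y^2}{y}>0 .
\]
So $\tau$ increases with $\theta$. It equals $\tau_\beta$ at $\theta=\pi/2$, where $r_\beta$ changes sign, and it tends to infinity as $\theta\to\pi$. For $\theta<\pi/2$,
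\[
\sin^2\theta\,\frac{d\log r_\beta}{d\theta}=\tan\theta\cos2\theta-y=:h(\theta).
\]
Here $h'=2\cos2\theta-\sec^2\theta-1<0$, so $h$ decreases from $\tan\phi\cos2\phi$ to $-\infty$.

If $\phi>0$, the curve $(\tau,r_\beta)$ starts at $(0,b\cos\phi)$ with $h>0$, and the lemma follows. If $\phi=0$, it starts at $(1/(eb),eb)$ and $h<0$ throughout. The smaller delays then come from $\zeta=-x$ with $0\le x\le1$, for which $\tau=xe^{-x}/b$ and $r_\beta=be^x$ both increase strictly.
\end{proof}

\begin{theorem}\label{t4}
Fix the parameters of Case 1 or Case 2. With probability tending to one as $n\to\infty$, there is $\tau_c^*>0$ such that system \eqref{csys} is exponentially stable exactly for $0\le\tau_c<\tau_c^*$. Moreover,
\[
\tau_c^*\to\frac{\pi}{2\max\{1,1-\kappa\}}\qquad\text{in probability}.
\]
\end{theorem}
\begin{proof}
By Lemma \ref{l1}, one eigenvalue of $L$ tends to $1-\kappa>0$ and the others tend uniformly to $1$. With probability tending to one, Lemma \ref{l2} therefore applies to all of them. Take $\tau_c^*=\min_\beta\tau_\beta$.
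\end{proof}

\subsection{Convergence rate of the continuous-time opinion dynamics}\label{s3d}
\begin{theorem}\label{t5}
Fix the parameters of Case 1 or Case 2. With probability tending to one as $n\to\infty$, there is $\tilde\tau_c\in(0,\tau_c^*)$ such that
\\
(1). $R_c(\tau_c)>R_c(0)$ for $0<\tau_c<\tilde\tau_c$;
\\
(2). $R_c(\tilde\tau_c)=R_c(0)$;
\\
(3). $R_c$ decreases strictly on $[\tilde\tau_c,\tau_c^*]$.
\end{theorem}
\begin{proof}
Work on the event where Lemma \ref{l2} applies to every eigenvalue of $L$. Each $r_\beta$ is continuous on $[0,\tau_c^*]$, increases strictly near zero, and satisfies $r_\beta(t_2)>\min\{r_\beta(t_1),r_\beta(t_3)\}$ for $t_1<t_2<t_3$ in this interval. A minimum of finitely many functions inherits these three properties. So $R_c$ increases strictly to a maximum and then decreases strictly to $R_c(\tau_c^*)=0$. Since $R_c(0)>0$, it returns to the value $R_c(0)$ exactly once.
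\end{proof}

\begin{remark}
Theorems \ref{t4} and \ref{t5} are precise forms of Corollary 2 and Theorem 6 of \cite{YaoLi}. Theorems 4 and 5 of that paper also give closed formulas for $\tau_c^*$ at finite $n$, obtained from a few points of an estimated spectrum. We prove their limiting values only, and make no claim about those formulas at finite $n$.
\end{remark}

\section{Numerical examples}\label{s4}
The values below come from the formulas above and involve no simulation.

\begin{example}[Discrete time]
Take Case 1 with the parameters simulated in \cite{YaoLi}: $n=100$, $P=1/2$, and $Z$ standard normal. Then $p_+=p_-=1/4$. The probability that convergence to zero fails for some delay or some history is at most $200\,(7/8)^{98}<5\times10^{-4}$.
\end{example}

\begin{example}[Continuous time]\label{e3}
In Case 2 with $P_{+/-}=P_{-/-}=P_{-/0}=1/3$, we have $\kappa=-3/5$, so $\tau_c^*\to5\pi/16$. The other three mixtures in \cite[Corollary 2]{YaoLi} have $\kappa=0$, $3/5$, and $0$, so $\tau_c^*\to\pi/2$. These limits agree with the values reported there.
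\end{example}

\section{Conclusions}\label{s5}
Both discrete-time criteria of Yao and Li come down to the equality case of the triangle inequality. A persistent oscillation forces equality at every node upstream of an individual of largest amplitude, and a self-loop at such a node rules the oscillation out. In a large random network with both signs, equality fails in every row after two steps, with overwhelming probability, and all opinions decay.

The two-step argument needs enough walks of length two. With the other parameters fixed, the bound \eqref{prob} tends to one when $P\ge C\sqrt{(\log n)/n}$ for a sufficiently large constant $C$. Much sparser networks would require longer walks, and we leave them for future work.

\end{document}
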